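# For small perimeter weights, the convex relaxation of minimal partitions is generically exact in the plane but not in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local convex relaxation of Chambolle, Cremers and Pock for the minimal partition problem with equal surface tensions. The data are smooth and satisfy an open and dense transversality condition, and the weight $\lambda$ of the perimeter is small. In a rectangle or a flat two-dimensional torus, with any number of labels, we prove that the relaxed problem has a unique solution, which is a partition. In a three-dimensional box or flat torus, the gap between the two problems is $O(\lambda^2)$. It is exactly of this order for a nonempty open set of data, as soon as there are three labels in a box or four in a torus.

## 1 Introduction

### 1.1 Contribution

The minimal partition problem, or continuous Potts model, asks for a division of a domain into $k$ sets which minimizes the area of the interfaces plus a data term. Chambolle, Cremers and Pock [3] identified its tightest convex relaxation in a natural class of local functionals. Their computed minimizers were usually true partitions, especially in the plane, although they also found an input for which this fails. As an explanation they pointed to the constant calibrations of the flat singular cones, which exist in dimensions two and three [3, Prop. 3.6 and Remark 3.7].

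We turn this observation into a theorem, for smooth data and small perimeter weights, and we show that the dimension matters. In the plane, for generic data, the convex problem returns exactly the globally optimal partition. In space it fails to do so for an open set of data, however small the weight.

Exactness is known for two labels [4], and for ordered labels with a linear interaction [10, 20]. Both results rest on the coarea formula. For the Potts model, Lellmann, Lenzen and Schnörr [17], following Kleinberg and Tardos [12], proved that the relaxation loses at most a factor of two. On graphs, exactness has been obtained by assuming that the unknown optimum survives large perturbations of the weights [13].

In the continuous setting, exactness is certified by the paired calibrations of Lawlor and Morgan [14] and Brakke [1], which need not exist [2]. The closest results are local ones: the minimality of small pieces of curved triple junctions [15], and the local calibration of planar networks of segments [8, 19]. We know of no earlier theorem giving global exactness for a generic class of data with triple junctions.

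Small weights do not reduce the problem to flat cones. The regions where each label is cheapest meet at arbitrary angles, while optimal interfaces meet at $120^\circ$. The interfaces therefore turn through a fixed angle over a distance of order $\sqrt\lambda$, and at this scale there is no small parameter left. Our main step is to solve and calibrate the resulting problem for *all* triples of affine data with affinely independent gradients.

We borrow three techniques. Calibrating a graph by its translates is classical. Gluing local calibrations, and matching them to first order at a junction, follow Fischer, Hensel, Laux and Simon [7] and Hensel and Laux [9]. The comparison with two opposite translates under a logarithmic cutoff is used as in Savin and Valdinoci [21].

### 1.2 The relaxation and its gap

Let $d\in\{2,3\}$. The domain $\Omega$ is either a box, that is, a product of $d$ bounded open intervals, or a flat $d$-dimensional torus. Let $g=(g_1,\dots,g_k)\in C^\infty(\overline\Omega;\mathbb R^k)$, and let $S$ be the probability simplex of $\mathbb R^k$. The relaxed problem of [3] is to minimize, over $v\in BV(\Omega;S)$,
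$$
\mathcal E_\lambda(v)=\lambda\int_\Omega\Psi(Dv)+\int_\Omega g\cdot v\,dx,
\qquad
\Psi(p)=\sup\Big\{\sum_i q_i\cdot p_i:\ |q_i-q_j|\le1\ \ \forall i,j\Big\}. \tag{1}
$$
If $\chi=(\chi_{E_1},\dots,\chi_{E_k})$ represents a partition $E$, then $\int\Psi(D\chi)$ is the total area of its interfaces. We set
$$
\operatorname{gap}(\lambda)=\min_{\chi\ \text{partition}}\mathcal E_\lambda(\chi)-\min_{v\in BV(\Omega;S)}\mathcal E_\lambda(v)\ \ge 0 .
$$

For $x\in\overline\Omega$, let $I(x)$ be the set of labels minimizing $g_i(x)$. Let $F(x)$ be the relatively open face containing $x$, so that $F(x)=\Omega$ at interior points.

**Definition 1.1.** The data are *nondegenerate* if, for every $x\in\overline\Omega$, the gradients at $x$ of the restrictions $g_i|_{F(x)}$, $i\in I(x)$, are affinely independent. A point $x$ is then *exceptional* if $d=3$ and $\#I(x)=\dim F(x)+1\ge2$.

Nondegeneracy is open in the $C^1$ topology. It is also dense: by Sard's theorem on each face, $g+a$ is nondegenerate for every smooth $g$ and almost every constant $a\in\mathbb R^k$. Exceptional points are finite in number. There are none in the plane, and none on a torus when $k\le3$.

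**Theorem 1.2.** *Let $g$ be smooth and nondegenerate. Assume that $d=2$, or that $d=3$ and there is no exceptional point. There exist $\lambda_0,c>0$ such that, for $0<\lambda<\lambda_0$, the energy (1) has a unique minimizer, which is a partition $\chi^\lambda$. If $\Sigma^\lambda$ is the union of its interfaces, then for every $v\in BV(\Omega;S)$,*
$$
\mathcal E_\lambda(v)-\mathcal E_\lambda(\chi^\lambda)\ \ge\ c\int_\Omega|v-\chi^\lambda|\,\min\{\sqrt\lambda,\operatorname{dist}(x,\Sigma^\lambda)\}\,dx .
$$

**Theorem 1.3.** *Let $d=3$, and let $g$ be smooth and nondegenerate.*

(a) *There is $C$ such that $\operatorname{gap}(\lambda)\le C\lambda^2$ for all small $\lambda$.*

(b) *There is a universal $\gamma_0>0$ with the following property. Let $x_0$ be an exceptional point in the interior or on a two-dimensional face. Suppose that in some orthonormal coordinates, with the third axis normal to the face in the second case,*
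$$
\max_{i,j\in I(x_0)}|(\partial_1,\partial_2)(g_i-g_j)(x_0)|\ <\ \gamma_0\max_{i,j\in I(x_0)}|\partial_3(g_i-g_j)(x_0)| . \tag{2}
$$
*Then there is $c>0$ such that $\operatorname{gap}(\lambda)\ge c\lambda^2$ for all small $\lambda$.*

The hypothesis of (b) is $C^1$-open. It can be met in a box when $k\ge3$, and on a torus when $k\ge4$. Consequently, for these domains and $k\ge3$, exactness for small weights holds on a dense set of smooth data *if and only if* $d=2$, or $\Omega$ is a torus and $k=3$.

The constants $\lambda_0$ and $\gamma_0$ come from compactness and are not explicit. We do not decide whether exceptional points outside the scope of (b) create a gap.

### 1.3 Outline

Section 2 collects facts about minimal partitions and calibrations. Section 3 solves the problem for affine data. Section 4 deduces Theorems 1.2 and 1.3(a), and Section 5 proves Theorem 1.3(b). Section 6 shows that Theorem 1.2 is false for the two looser relaxations discussed in [3]. Two technical points about triple junctions are left to the appendices.

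## 2 Preliminaries

### 2.1 Reflection and scaling

If $\Omega$ is a box, we reflect $g$ evenly across its sides, which we call *mirrors*. This gives Lipschitz data on a torus made of $2^d$ copies of $\Omega$. The energy on the torus is at least the sum of the energies on the copies, with equality for even extensions. Hence both minima are multiplied by $2^d$, and even extensions of minimizers are minimizers. We may therefore work on a torus.

Put $\varepsilon=\sqrt\lambda$ and $g^\varepsilon(x)=g(\varepsilon x)/\varepsilon$. After dilation by $1/\varepsilon$, the energy (1) becomes $\varepsilon^{d+1}$ times the energy with weight $1$ and data $g^\varepsilon$. The functions $g^\varepsilon$ are uniformly Lipschitz, and their higher derivatives tend to zero off the mirrors.

From now on the weight is $1$, and $\mathcal E(v;U)$ denotes the energy in $U$. A partition is *minimal* in an open set if no compactly supported change to another partition lowers its energy. An $S$-valued function is a *relaxed minimizer* if no compactly supported $S$-valued change does so. Adding the same function to all the $g_i$ affects neither notion.

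### 2.2 Minimal partitions

We write $\overline E_i$ for the support of $\chi_{E_i}$, and $\Sigma_{ij}=\overline E_i\cap\overline E_j$. The unit normal to $\Sigma_{ij}$ pointing into $E_i$ is $n_{ij}$. The next two lemmas are standard, except that we need constants which do not depend on the size of the data.

**Lemma 2.1.** *There is $M=M(k,L)$ with the following property. If $E$ is minimal in $B(x,3)$ for $L$-Lipschitz data and $x\in\overline E_i$, then*
$$
g_i(x)\le\min_jg_j(x)+M,\qquad |E_i\cap B(x,r)|\ge r^d/M\quad(0<r\le1).
$$
*Moreover, the interfaces have area at most $M$ in $B(x,1)$.*

*Proof.* Take $x=0$. For a proper subset $I'$ of the labels, let $A=\bigcup_{l\in I'}E_l$ and $m(r)=|A\cap B_r|$. Give $A\cap B_r$ to a label $j\notin I'$ which shares the largest area with $A$ in $B_r$. For almost every $r$, minimality yields
$$
\frac1k\operatorname{Per}(A;B_r)+\sum_{l\in I'}\int_{E_l\cap B_r}(g_l-g_j)\ \le\ m'(r). \tag{3}
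$$

Suppose $g_i(0)>\min_jg_j(0)+k(H+2L)$, with $H>0$. We can then choose $I'\ni i$ so that $g_l-g_j\ge H$ in $B_1$ for all $l\in I'$ and $j\notin I'$. By (3), $m'\ge Hm$, so $m(1/2)\le e^{-H/2}|B_1|$. By (3) and the isoperimetric inequality, $m'\ge c\,m^{1-1/d}$ with $c=c(k)$. Since $m(r)>0$ for all $r>0$, this bounds $m(1/2)$ from below. For large $H$ we have a contradiction, which proves the first estimate.

The data of the labels present in $B_2$ therefore have bounded differences. Using (3) among these labels with $I'=\{i\}$ gives $m'\ge c\,m^{1-1/d}-Cm$, and the density estimate follows. Filling a ball with one of these labels gives the area bound. □

**Lemma 2.2.** *Let $E^n$ be minimal in $B_{R_n}$, with $R_n\to\infty$, for $L$-Lipschitz data $g^n$ such that $\min_ig_i^n(0)$ is bounded. Along a subsequence, there is a set $I$ of labels with these properties.*

- *For $i\in I$, $g_i^n\to g_i$ locally uniformly.*
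- *For $i\notin I$, $g^n_i\to+\infty$ locally uniformly, and $E_i^n$ eventually misses every bounded set.*
- *$E^n$ converges in $L^1_{\rm loc}$ to a minimal partition $E$ of $\mathbb R^d$ for $(g_i)_{i\in I}$.*

*If no relaxed competitor lowers the energy of $E^n$ by more than $o(1)$, then $E$ is a relaxed minimizer.*

*Proof.* Compactness and the disappearance of labels follow from Lemma 2.1. Let $v$ be a compactly supported modification of $E$. Choose a larger ball on whose boundary $\chi^n\to\chi$ in $L^1$, along a further subsequence. Compare $\chi^n$ with the function equal to $v$ inside this ball and to $\chi^n$ outside. The cost on the sphere tends to zero, and lower semicontinuity gives both assertions. □

We use the regularity theory of Taylor [22] and David [6], in the form given for partitions by Leonardi and Maggi [18, Theorems A, 1.1, 2.1 and Sections 3–4]. For $d=2$, see [5], or take the product with a line.

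**Theorem 2.3.** *Let $d\le3$ and let the data be locally Lipschitz.*

(a) *Near each interface point, a minimal partition is $C^{1,\alpha}$-diffeomorphic to its tangent cone. This cone consists of two half-spaces, or three wedges of $120^\circ$, or, if $d=3$, the four cones over the faces of a regular tetrahedron. On the sheets,*
$$
\operatorname{div}_{\Sigma_{ij}}n_{ij}=g_i-g_j . \tag{4}
$$

(b) *In Lemma 2.2, suppose that $E$ has no tetrahedral point and that its sheets are $C^{2,1}$ up to the triple set. Then, in each bounded region and for large $n$, $E^n$ has the same structure as $E$. Its sheets converge in $C^1$ as manifolds with boundary, with uniform $C^{1,\alpha}$ bounds.*

By Schauder estimates, the convergence in (b) is $C^2$ away from the triple set. If the data converge smoothly, it is smooth up to the triple set; see Appendix A.

### 2.3 Calibrations

Given vector fields $\xi_1,\dots,\xi_k$ and a partition $E$, put
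$$
\eta_{ij}=\xi_i-\xi_j,\qquad G_i=g_i-\operatorname{div}\xi_i,\qquad d_{ij}=\min\{1,\operatorname{dist}(\cdot,\Sigma_{ij})\},
$$
with $d_{ij}=1$ if $\Sigma_{ij}$ is empty. Only the differences $\eta_{ij}$ will matter, so we may normalize $\xi_1=0$.

Let $0<c\le1$. We call $\xi$ a *$c$-calibration* of $E$ in $U$ if the $\eta_{ij}$ are $1/c$-Lipschitz in $U$ and, for all $i\ne j$,
$$
|\eta_{ij}|\le1\ \text{ in }U,\qquad \eta_{ij}=n_{ij}\ \text{ on }\Sigma_{ij}\cap U, \tag{5}
$$
$$
G_j-G_i\ge c\,d_{ij}\quad\text{a.e. in }E_i\cap U. \tag{6}
$$

By (5), $\Psi(Dv)\ge\sum_i\xi_i\cdot Dv_i$, with equality for $v=\chi$. Integrating by parts and using (6), we get, if $U$ is a ball,
$$
\mathcal E(v;U)-\mathcal E(\chi;U)\ \ge\ c\sum_{i\ne j}\int_{E_i\cap U}d_{ij}v_j\,dx-C_k\int_{\partial U}|v-\chi|\,d\mathcal H^{d-1}. \tag{7}
$$
If $U$ is the whole torus, the same holds without the boundary term.

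We will often use the following consequence of (4). If $\eta_{ij}$ is a $C^1$ unit field near a sheet $\Sigma_{ij}$ and equals $n_{ij}$ on it, then $G_i=G_j$ on that sheet.

## 3 The problem with affine data

### 3.1 Calibration by translates

Write $x=(t,x')$, where $x'=y$ if $d=2$ and $x'=(y,z)$ if $d=3$. Let $Q=Q_1\times Q'$ be a product of intervals, possibly unbounded. We consider partitions of $Q$ which satisfy (4) and the $120^\circ$ law, and whose sheets are graphs $t=T_{ij}(x')$. We regard their normals as fields independent of $t$. Two patterns will occur.

**(P2)** $E_2=\{t<T_{21}\}$ and $E_1=\{t>T_{21}\}$.

**(P3)** $Q'$ is divided into $D^+=\{y>Y(z)\}$ and $D^-=\{y<Y(z)\}$, with $Y$ constant if $d=2$. Over $D^+$, increasing $t$ meets the labels $2,1,3$, separated by $T_{21}<T_{13}$. Over $D^-$ it meets the labels $2,3$, separated by $T_{32}$. The three graphs join over $\{y=Y\}$. We put $\delta=|y-Y|$.

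**Lemma 3.1.** *Suppose that $T_{ij}$ and $Y$ are $C^2$, with first and second derivatives bounded by $1/c_0$, and that $\partial_t(g_2-g_1)\ge c_0$. In pattern (P3), suppose also:*

(i) *$\partial_t(g_1-g_3)\ge c_0$ in $Q$, and $T_{13}-T_{21}\ge c_0\delta$ in $D^+$;*

(ii) *$|n_{21}+n_{13}|\le1$ in $D^+$;*

(iii) *there is a $C^1$, $1/c_0$-Lipschitz field $\zeta(x')\in\mathbb R^d$ on $D^-\cup\{y=Y\}$, equal to $n_{12}$ on $\{y=Y\}$, such that*
$$
|\zeta|\le1,\qquad|\zeta-n_{32}|\le1,\qquad g_1-g_2-\operatorname{div}\zeta\ge c_0\delta\ \text{ on }\Sigma_{32}.
$$

*Then the partition has a $c$-calibration in $Q$, with $c$ depending only on $c_0$.*

*Proof.* In pattern (P2), take $\eta_{21}=n_{21}$. The function $G_2-G_1$ vanishes on the graph, and its $t$-derivative is $\partial_t(g_2-g_1)\ge c_0$. This gives (6).

In pattern (P3), take
$$
\eta_{21}=n_{21},\quad\eta_{13}=n_{13}\quad\text{over }D^+,\qquad
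\eta_{32}=n_{32},\quad\eta_{12}=\zeta\quad\text{over }D^-.
$$
The two definitions agree over $\{y=Y\}$, because $n_{21}+n_{13}+n_{32}=0$ there. Conditions (ii) and (iii) give (5). The fields do not depend on $t$, so $G_2-G_1$ and $G_1-G_3$ increase in $t$ at rate at least $c_0$. As before, this proves (6) for two labels which are adjacent on the line parallel to the $t$-axis through the given point.

For the remaining pairs, we have over $D^+$
$$
\begin{aligned}
G_3-G_2&\ge G_3-G_1\ge c_0(T_{21}-t)+c_0^2\delta&&\text{in }E_2,\\
G_2-G_3&\ge G_2-G_1\ge c_0(t-T_{13})+c_0^2\delta&&\text{in }E_3.
\end{aligned}
$$
On $\Sigma_{32}$, (iii) gives $G_1-G_3=G_1-G_2\ge c_0\delta$. Hence, over $D^-$,
$$
G_1-G_i\ge c_0|t-T_{32}|+c_0\delta\qquad\text{in }E_i,\quad i=2,3 .
$$
Each right-hand side controls the distance to the triple set, and therefore every $d_{ij}$. □

### 3.2 The model partitions

Fix $\kappa\in(0,1)$. By *model data* we mean data on $\mathbb R^d$ which, after a rigid motion and subtraction of a common function, depend only on $(t,y)$ and have one of the following forms.

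**(M2)** There are two labels, and $g_2-g_1=at+b|y|$ with $\kappa\le a\le1/\kappa$ and $|b|\le1/\kappa$.

**(M3)** There are three linear functions, whose gradients form a triangle with side lengths in $[\kappa,1/\kappa]$ and angles at least $\kappa$.

The term $b|y|$ accounts for a mirror.

**Proposition 3.2.** *For all model data there is a partition $E^*$ which, in suitable coordinates, satisfies the hypotheses of Lemma 3.1 in $\mathbb R^d$, with $c_0$ depending only on $\kappa$. In particular, $E^*$ is a relaxed minimizer.*

*Proof.* It suffices to work in the plane. Put $\tau(\theta)=(\cos\theta,\sin\theta)$ and $N(\theta)=(-\sin\theta,\cos\theta)$.

**Step 1: the arcs.** Consider an arc with arclength $s\ge0$ and tangent $\tau(\theta(s))$, with $E_i$ on its left and $E_j$ on its right. Then $n_{ij}=N(\theta)$, and (4) reads $\theta'=g_j-g_i$.

Suppose $g_j-g_i=\beta N(\omega)\cdot x$ with $\beta>0$. Take $|\theta(0)-\omega|<\pi$ and solve
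$$
\theta'=-2\sqrt\beta\,\sin\frac{\theta-\omega}2 .
$$
Then $\theta$ tends monotonically to $\omega$. Moreover $\theta''=\beta\sin(\theta-\omega)$, which is the derivative of $g_j-g_i$ along the arc. Thus (4) holds provided the initial point $p$ satisfies
$$
(g_j-g_i)(p)=-2\sqrt\beta\,\sin\frac{\theta(0)-\omega}2 . \tag{8}
$$

For (M2), we have $g_1-g_2=\beta N(\omega)\cdot x$ in $\{y>0\}$, with $\omega\in(0,\pi)$ and $\beta\sin\omega=a$. Start with $\theta(0)=\pi/2$ at the point of $\{y=0\}$ given by (8), and reflect the arc across this line. Since $\theta$ stays between $\pi/2$ and $\omega$, this gives pattern (P2) with the required bounds. From now on we consider (M3).

**Step 2: the junction.** Let $\alpha_i$ be the angle of the triangle at the vertex $\nabla g_i$. The set where $g_i$ is smallest is a sector of opening $\pi-\alpha_i$. Up to a reflection, the sectors $3,1,2$ are in counterclockwise order. For $ij\in\{32,13,21\}$, write $g_j-g_i=\beta_{ij}N(\omega_{ij})\cdot x$, where
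$$
\omega_{13}-\omega_{32}=\pi-\alpha_3,\qquad\omega_{21}-\omega_{13}=\pi-\alpha_1 .
$$

We look for three arcs issuing from one point $p$, with initial angles
$$
\theta_{32}(0)=\theta_0-\tfrac{2\pi}3,\qquad\theta_{13}(0)=\theta_0,\qquad\theta_{21}(0)=\theta_0+\tfrac{2\pi}3 .
$$
The three equations (8) have a common solution $p$ exactly when
$$
\sum_{ij}\sqrt{\beta_{ij}}\,\sin\frac{\theta_{ij}(0)-\omega_{ij}}2=0 .
$$
The deviations $\theta_{ij}(0)-\omega_{ij}$ differ pairwise by the numbers $|\alpha_l-\pi/3|<2\pi/3$. The sum is nonpositive when the largest deviation vanishes, and nonnegative when the smallest does. So a suitable $\theta_0$ exists, and all deviations are then less than $2\pi/3$ in absolute value.

**Step 3: the direction of translation.** Rename the labels so that
$$
g_1(p)\ge g_2(p)\ge g_3(p),
$$
and reflect again if necessary to keep the orientation. Then $\theta_{13}$ is nonincreasing, while $\theta_{21}$ and $\theta_{32}$ are nondecreasing. In other words, the phase which is most expensive at the junction opens up as one leaves it.

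Rotate the axes so that the positive $y$-axis bisects the sector of label $1$. Then
$$
\omega_{13}=\tfrac{\alpha_1}2,\qquad\omega_{21}=\pi-\tfrac{\alpha_1}2,\qquad\omega_{32}=-\tfrac{\alpha_1}2-\alpha_2 .
$$
The inequalities $\theta_{13}(0)\ge\omega_{13}$ and $\theta_{21}(0)\le\omega_{21}$ give $\alpha_1/2\le\theta_0\le\pi/3-\alpha_1/2$. Hence, along the whole arcs,
$$
\tfrac{\alpha_1}2\le\theta_{13}\le\tfrac\pi3,\qquad
\tfrac{2\pi}3\le\theta_{21}\le\pi-\tfrac{\alpha_1}2,\qquad
-\tfrac{2\pi}3\le\theta_{32}\le-\tfrac{\alpha_1}2-\alpha_2 . \tag{9}
$$

So $\Sigma_{21}$ and $\Sigma_{13}$ are graphs above the height $Y$ of $p$, and $\Sigma_{32}$ is a graph below it. Their first and second derivatives are bounded in terms of $\kappa$. We have $T_{13}'\ge1/\sqrt3$ and $T_{21}'\le-1/\sqrt3$, and
$$
\partial_t(g_2-g_1)=\beta_{21}\sin\tfrac{\alpha_1}2,\qquad\partial_t(g_1-g_3)=\beta_{13}\sin\tfrac{\alpha_1}2 .
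$$
This gives pattern (P3) and condition (i).

As a function of $y\ge Y$, the difference $\theta_{21}-\theta_{13}$ is nondecreasing, starts at $2\pi/3$, and stays below $\pi$. Therefore
$$
|n_{21}+n_{13}|=2\cos\frac{\theta_{21}-\theta_{13}}2\le1 , \tag{10}
$$
which is (ii).

**Step 4: the field below the junction.** Choose a smooth function $f\le0$ with $0\le f'\le1$ and $f(u)=u$ for $u\le-\alpha_1/4$. Define
$$
\psi=f\big(\theta_{32}+\tfrac\pi3\big),\qquad\rho=\psi-\theta_{32},\qquad
\zeta=N(\psi)=\cos\rho\ n_{32}-\sin\rho\ \tau(\theta_{32}). \tag{11}
$$
By (9), $0\le\rho\le\pi/3$, so $|\zeta-n_{32}|\le1$. Since $\theta_{32}(0)+\pi/3\le-\alpha_1/2$, we have $\rho=\pi/3$ near the junction. Thus $\zeta=n_{12}$ at the junction.

Along $\Sigma_{32}$ we have $dy/ds=\sin\theta_{32}$, and hence
$$
g_1-g_2-\operatorname{div}\zeta=g_1-g_2+\frac{\sin\psi}{\sin\theta_{32}}\,\frac{d\psi}{ds}. \tag{12}
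$$
The last term is nonnegative, since $\psi\in[-\pi/3,0]$ is nondecreasing. The function $g_1-g_2$ is nonnegative at $p$, and its derivative along $\Sigma_{32}$ is $\beta_{21}\sin(\theta_{32}-\omega_{21})$. By (9),
$$
\theta_{32}-\omega_{21}+2\pi\in[\pi/3,\ \pi-\alpha_2].
$$
This derivative thus has a positive lower bound depending only on $\kappa$, which proves (iii). □

**Remark 3.3.** If the triangle is equilateral, $E^*$ is the flat triple junction. Otherwise the arcs are not all straight, so $g_1(p)>g_3(p)$. Two inequalities are then strict. First, $\theta_{13}'<0$, so the left side of (10) has negative $y$-derivative for all $y\ge Y$. Second, (12) is positive at $p$, where $d\psi/ds=(g_2-g_3)(p)$ and $\sin\psi<0$.

### 3.3 Uniqueness

**Proposition 3.4.** *For model data and $d\le3$, $E^*$ is the only minimal partition of $\mathbb R^d$.*

*Proof.* Let $E$ be a minimal partition, and let $A$ be the set where its label differs from that of $E^*$. Let $\Sigma^*$ be the union of the interfaces of $E^*$, and put
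$$
H(r)=\int_{A\cap B_r}\min\{1,\operatorname{dist}(x,\Sigma^*)\}\,dx .
$$
Replace $E$ by $E^*$ inside $B_r$. Minimality and (7) give $H(r)\le C\,\mathcal H^{d-1}(A\cap\partial B_r)$ for almost every $r$.

Integrate this from $r$ to $2r$, and treat separately the points within distance $s$ of $\Sigma^*$. Since $d\le3$, we obtain for $r\ge1$ and $0<s\le1$
$$
rH(r)\le C\,|A\cap(B_{2r}\setminus B_r)|\le C_1\Big(sr^2+\frac{H(2r)-H(r)}s\Big).
$$
If $H(r)>0$, the choice $s=\min\{1,H(r)/(2C_1r)\}$ yields
$$
H(2r)\ge\big(1+c\min\{r,H(r)\}\big)H(r).
$$
Unless $H\equiv0$, it follows that $H(r)\to\infty$, and then that $H(2r)/H(r)\to\infty$. This contradicts $H(r)\le|B_r|$. □

## 4 Exactness for small weights

### 4.1 Local calibrations

Let $g$ be nondegenerate, and let $Z_\varepsilon$ be the set of its exceptional points after reflection and dilation. The distance to the empty set is $+\infty$. It is essential below that $c$ does not depend on $R$.

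**Proposition 4.1.** *There is $c>0$ such that, for every $R$, one can find $L,\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $\operatorname{dist}(x,Z_\varepsilon)\ge L$, then every optimal partition for $g^\varepsilon$ has a $c$-calibration in $B(x,R)$.*

*Proof.* Fix $R$. Take $\varepsilon_n\to0$, optimal partitions $E^n$, and points $x_n$ with $\operatorname{dist}(x_n,Z_{\varepsilon_n})\to\infty$. It suffices to find $c$-calibrations in $B(x_n,R)$ along a subsequence, with $c$ depending only on $g$.

**Step 1: the limit.** By symmetry and compactness we may assume that $\varepsilon_nx_n\in\overline\Omega$ converges to a point $x_0$. Move $x_n$ to the origin, subtract the minimal value of the data there, and apply Lemma 2.2. The surviving labels form a set $I\subset I(x_0)$.

Let $F$ be the face cut out by the mirrors which remain at bounded distance, with $F=\Omega$ if there are none. Since $F(x_0)\subset\overline F$, the gradients along $F$ of the $g_i$, $i\in I$, are affinely independent at $x_0$. In particular $\#I\le\dim F+1$.

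Suppose $d=3$ and $\#I=\dim F+1\ge2$. Then $F(x_0)=F$ and $x_0$ is exceptional. The differences $(g_i-g_j)(\varepsilon_nx_n)$, $i,j\in I$, are $O(\varepsilon_n)$, and so is the distance from $\varepsilon_nx_n$ to $F$. The inverse function theorem gives $|\varepsilon_nx_n-x_0|=O(\varepsilon_n)$, which was excluded.

The remaining possibilities are one label, two labels with at most one mirror, and three labels with no mirror. In the last two cases the limit data are model data. The constant $\kappa$ depends only on $g$, because each set $\{x_0\in\overline F:I\subset I(x_0)\}$ is compact. By Proposition 3.4, $E^n\to E^*$, and Theorem 2.3(b) applies.

**Step 2: the calibrations.** It is enough to calibrate with the labels of $I$. For any other label $l$ we take $\xi_l=\xi_i$, with a fixed $i\in I$. Condition (6) then holds for $l$ because its data tend to $+\infty$.

If $\#I=1$, take $\xi=0$. If $\#I=2$, the interfaces converge in $C^2$, and the $t$-derivatives of the data converge locally uniformly. Lemma 3.1 applies in a large box, with $c_0/2$ in place of $c_0$.

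If $\#I=3$, the data and the sheets converge smoothly. The equilateral case is treated in Appendix B. In the other case, fix a box $Q\supset B_R$ which meets the triple set of $E^*$ and is long enough in $t$ to contain its graphs. For large $n$, $E^n$ has pattern (P3) in $Q$. The derivative bounds and condition (i) hold with $c_0/2$.

The function $|n_{21}+n_{13}|$ equals $1$ on the boundary between $D^+$ and $D^-$, by the $120^\circ$ law for $E^n$. By Remark 3.3 and smooth convergence, its $y$-derivative is negative. This gives (ii).

For (iii), keep the model's function $\rho(y)$, extended by $\pi/3$ above the junction. Let $\mu$ be a unit tangent field on $\Sigma^n_{32}$ which equals the inner conormal on the triple set and converges to $\tau(\theta_{32})$ in $C^1$. For instance, take the gradient of the intrinsic distance to the triple set. Put
$$
\zeta=\cos\rho\ n_{32}-\sin\rho\ \mu .
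$$
The two length constraints and the boundary condition in (iii) hold exactly. The function $g_1-g_2-\operatorname{div}\zeta$ converges uniformly to (12). By Remark 3.3, (12) is strictly larger than $c_0\delta/2$, including at the junction. So (iii) holds with $c_0/2$ for large $n$, and Lemma 3.1 applies. □

### 4.2 Proof of Theorems 1.2 and 1.3(a)

Let $c$ be given by Proposition 4.1. For $R\ge2$ and small $\varepsilon$, the dilated torus has a smooth partition of unity $(\varphi_q)$ with
$$
\operatorname{spt}\varphi_q\subset B(x_q,R/2),\qquad\sum_q|\nabla\varphi_q|\le C_0/R ,
$$
where $C_0\ge1$ is absolute. Fix $R=4C_0/c^2$, and let $L$ be the corresponding constant of Proposition 4.1.

Let $E$ be an optimal partition, chosen even if $\Omega$ is a box. If $\operatorname{dist}(x_q,Z_\varepsilon)\ge L$, let $\xi^q$ be a $c$-calibration of $E$ in $B(x_q,R)$. Otherwise let $\xi^q=0$. The field $\xi=\sum_q\varphi_q\xi^q$ satisfies $|\eta_{ij}|\le1$ everywhere.

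Consider a point at distance more than $L+R$ from $Z_\varepsilon$. All the fields involved there are calibrations, so (5) holds. Their differences $\eta_{ij}^q$ are $1/c$-Lipschitz, bounded by $1$, and agree on $\Sigma_{ij}$. Hence $|\eta^q_{ij}-\eta_{ij}|\le2d_{ij}/c$. Since $\sum_q\nabla\varphi_q=0$, we get in $E_i$
$$
G_j-G_i=\sum_q\varphi_q(G_j^q-G_i^q)+\sum_q\nabla\varphi_q\cdot(\eta_{ij}^q-\eta_{ij})
\ \ge\ \Big(c-\frac{2C_0}{cR}\Big)d_{ij}=\frac c2\,d_{ij}.
$$

If $Z_\varepsilon$ is empty, (5) and (6) hold on the whole torus. Then (7) gives Theorem 1.2 after rescaling.

In general, the same integration by parts gives, for every $v$,
$$
\mathcal E(\chi)-\mathcal E(v)\le\sum_{i<j}\int_{\Sigma_{ij}}(1-\eta_{ij}\cdot n_{ij})\,d\mathcal H^{d-1}+\sum_i\int_{E_i}\big(G_i-\min_jG_j\big)\,dx .
$$
The integrands vanish outside a fixed number of balls of radius $L+R$. Inside these balls, Lemma 2.1 bounds both the interface area and $g^\varepsilon_i-\min_jg^\varepsilon_j$ on $E_i$. The divergences are bounded as well. So the rescaled gap is bounded. For $d=3$ the scaling factor is $\varepsilon^4=\lambda^2$, which proves Theorem 1.3(a). □

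## 5 Failure in dimension three

When the data are invariant in two directions, a relaxed competitor can average two translates of a partition at arbitrarily small cost. If a sheet crosses its own translate, this average can be improved. We show that a tetrahedral point forces such a crossing, unless its four data coincide.

In this section $x=(\bar x,x_3)\in\mathbb R^2\times\mathbb R$, and *horizontal* means orthogonal to the third axis.

### 5.1 Data depending on one variable

Throughout this subsection, either $g_i=a_i+b_ix_3$ for all $i$, or $g_i=a_i+b_i|x_3|$ for all $i$. We assume that a partition $E$ of $\mathbb R^3$ is a relaxed minimizer.

**Lemma 5.1.** *If $x$ and $\tilde x$ are regular points of $\Sigma_{ij}$ at the same height, then $n_{ij}(x)=\pm n_{ij}(\tilde x)$.*

*Proof.* Let $\Sigma$ be the union of the interfaces. In $B_r$, compare $E$ with a partition into horizontal slabs which minimizes the data pointwise. This gives $\mathcal H^2(\Sigma\cap B_r)\le Cr^2$.

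Let $h=(\tilde x-x)/2$. For large $R$, choose a smooth $\varphi$ equal to $1$ in $B_{\sqrt R}$, supported in $B_R$, and with $|\nabla\varphi(w)|\le C/(|w|\log R)$. The area bound gives $\int_\Sigma|\nabla\varphi|^2\le C/\log R$.

Let $\chi^\pm$ be the images of $\chi$ under the diffeomorphisms $\mathrm{id}\pm\varphi h$. These maps preserve $g$ and have Jacobians $1\pm h\cdot\nabla\varphi$. Hence the two changes of the data term cancel exactly. The first-order changes of area cancel as well. By convexity,
$$
\mathcal E\big(\tfrac12(\chi^++\chi^-);B_R\big)\le\mathcal E(\chi;B_R)+\frac{C|h|^2}{\log R}.
$$
On any fixed ball and for large $R$, this average equals
$$
v=\tfrac12\big(\chi(\cdot-h)+\chi(\cdot+h)\big).
$$
A compactly supported improvement of $v$ would therefore improve $\chi$. Thus $v$ is a relaxed minimizer.

Blow $v$ up at $x+h=\tilde x-h$. As in Lemma 2.2, the limit is a relaxed minimizer with zero data. It involves only the labels $i$ and $j$, so its energy is the total variation of its $i$-th component. This component is
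$$
\tfrac12(\chi_P+\chi_{\tilde P})=\tfrac12(\chi_{P\cap\tilde P}+\chi_{P\cup\tilde P}),
$$
where $P$ and $\tilde P$ are half-spaces with inner normals $n_{ij}(x)$ and $n_{ij}(\tilde x)$. Its variation is half the sum of the perimeters of $P\cap\tilde P$ and $P\cup\tilde P$.

If the normals are not parallel, $P\cap\tilde P$ is a wedge. Cutting off a long piece of its edge lowers its perimeter, and hence lowers the energy. This is a contradiction. □

**Lemma 5.2.** *If a triple line between the labels $i,j,l$ has a non-horizontal tangent somewhere, then $g_i\equiv g_j\equiv g_l$.*

*Proof.* We work near such a point, which we may take off the plane $\{x_3=0\}$. The triple line is parametrized by the height $s$, and none of the three normals is vertical. By Lemma 5.1 and continuity, each normal $n_a$, $a\in\{ij,jl,li\}$, is a function $n_a(s)$ of the height alone on its sheet.

Let $\Pi$ be the horizontal projection. The shape operator of a sheet annihilates its horizontal tangent vector. By symmetry of this operator, $n_a'(s)$ is orthogonal to that vector. Hence $\Pi n_a'$ is parallel to $\Pi n_a$, and for a fixed height $s_0$,
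$$
\Pi n_a(s)=r_a(s)\,\Pi n_a(s_0),\qquad r_a(s)>0 .
$$
Since the triple line is not horizontal, the three vectors $\Pi n_a(s_0)$ span the horizontal plane. Their only linear relation is therefore $\sum_a\Pi n_a(s_0)=0$. As $\sum_an_a(s)=0$, the three factors $r_a(s)$ have a common value $r(s)$.

Let $V_s$ be the normal plane of the triple line at height $s$. By the $120^\circ$ law, there is a linear isometry $O_s:V_{s_0}\to V_s$ sending $n_a(s_0)$ to $n_a(s)$. We have shown that $\Pi O_s=r(s)\,\Pi|_{V_{s_0}}$. Every plane of $\mathbb R^3$ contains a horizontal direction, so $\Pi O_s$ and $\Pi|_{V_{s_0}}$ both have operator norm $1$. Thus $r\equiv1$.

The unit vectors $n_a$ are continuous and have constant horizontal part, so they are constant. By (4), the three data agree on an interval of heights. Given their form, they agree everywhere. □

### 5.2 Data which nearly depend on one variable

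**Proposition 5.3.** *There is $\gamma_0>0$ such that, if $w_i\in\mathbb R^2$ and $b_i\in\mathbb R$ satisfy $\max|w_i-w_j|<\gamma_0\max|b_i-b_j|$, the following hold.*

(a) *For four data $g_i=w_i\cdot\bar x+b_ix_3$ with affinely independent gradients, no partition of $\mathbb R^3$ is a relaxed minimizer.*

(b) *For three data $g_i=w_i\cdot\bar x+b_i|x_3|$ with affinely independent $w_i$, no partition even in $x_3$ is a relaxed minimizer.*

*Proof.* After subtracting a common function and dilating, we may assume $\sum_ig_i=0$ and $\max|b_i-b_j|=1$. If the statement is false, there are such data $g^n$ with $w_i^n\to0$, and corresponding partitions $E^n$ which are relaxed minimizers.

We first find a point where all the phases meet. Let $V=\mathbb R^3$ in case (a), and $V=\{x_3=0\}$ in case (b). With $M$ from Lemma 2.1, the set
$$
\Delta=\{x\in V:\ g_i^n(x)\le M+1\ \text{ for all }i\}
$$
is a simplex. The closed sets $\overline{E^n_i}$ cover $\Delta$. Since $\min_jg^n_j\le0$, the set $\overline{E^n_i}$ misses the facet $\{g_i^n=M+1\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these closed sets have a common point in $V$.

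Translate this point to the origin. By Lemma 2.1, the values $g_i^n(0)$ are bounded, and every phase satisfies the density estimate at $0$. Lemma 2.2 gives a limit partition $E$ which is a relaxed minimizer and has all its phases meeting at $0$. The limit data have the form considered in Section 5.1, with $\max|b_i-b_j|=1$.

In case (a), the origin is a tetrahedral point by Theorem 2.3. Any three of its four triple lines have independent tangents, so at least two are not horizontal. By Lemma 5.2, all four data coincide, a contradiction.

In case (b), the origin is a triple point. The reflection in $\{x_3=0\}$ preserves each of the three wedges of the tangent cone, so their common edge is vertical. Lemma 5.2 again gives a contradiction. □

### 5.3 Proof of Theorem 1.3(b)

Suppose that $\operatorname{gap}(\lambda_n)=o(\lambda_n^2)$ for some sequence $\lambda_n\to0$. Take optimal partitions, reflect them if $\Omega$ is a box, and dilate them by $1/\sqrt{\lambda_n}$ about $x_0$. No relaxed competitor lowers their rescaled energy by more than $o(1)$.

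By Lemma 2.2, a subsequence converges to a partition of $\mathbb R^3$ which is a relaxed minimizer. Its labels are those of $I(x_0)$, and its data are the linearizations of the $g_i$ at $x_0$. If $x_0$ lies on a face, the data are reflected and the partition is even. By (2), this contradicts Proposition 5.3. □

## 6 Comparison with looser relaxations

The relaxations of Zach et al. [23] and of Lellmann et al. [16], in the isotropic form considered in [3], replace $\int\Psi(Dv)$ respectively by
$$
\frac12\sum_i\int|Dv_i|\qquad\text{and}\qquad\frac1{\sqrt2}\int|Dv| .
$$
Both agree with (1) on partitions. By [3, Prop. 5.1], the flat planar triple junction minimizes neither of them for its own boundary values.

**Proposition 6.1.** *Let $d=2$, and let $g$ be smooth and nondegenerate with $\#I(x_0)=3$ at some point. For each of these two relaxations, the gap is at least $c\lambda^{3/2}$ for some $c>0$ and all small $\lambda$.*

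*Proof.* Otherwise, dilate a sequence of optimal partitions about $x_0$ as in Section 5.3. The scaling factor of the energy is now $\lambda^{3/2}$. By Proposition 3.4, the limit is $E^*$. The comparison in Lemma 2.2 applies to both functionals, so $E^*$ minimizes the looser energy under compactly supported changes. Blowing up at its junction shows that the flat triple junction does so with zero data. This contradicts the result just quoted. □

For the same data and small weights, the gap of (1) is zero by Theorem 1.2.

## A Smooth convergence along triple lines

We justify the last assertion of Section 2.2. For minimal surfaces, higher regularity at triple lines is due to Kinderlehrer, Nirenberg and Spruck [11]. If $d=2$, the assertion follows from the differential equation (4), so let $d=3$.

Dilate a small fixed neighbourhood of a triple point of the limit. The three sheets are then $C^1$-close to half-planes $\{s\mu_a+ze_3:s\ge0\}$ with normals $n_a$, where $\sum_a\mu_a=\sum_an_a=0$. Extend the sheets to graphs $n_a\cdot x=f_a(\mu_a\cdot x,z)$, with $f_a$ small in $C^1$ and bounded in $C^{1,\alpha}$.

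By the implicit function theorem, the three equations
$$
w\cdot n_a+h=f_a(s+w\cdot\mu_a,z)
$$
determine $w(s,z)\in e_3^\perp$ and $h(s,z)\in\mathbb R$, small in $C^1$ and bounded in $C^{1,\alpha}$. For $s=0$, the solution is given by the triple line, with $h=0$. The sheets are thus parametrized over one half-disk by
$$
\Phi_a(s,z)=s\mu_a+ze_3+w+hn_a ,\qquad s\ge0 .
$$
The sum of their area elements is
$$
\sum_a|\partial_s\Phi_a\times\partial_z\Phi_a|=3+\tfrac34|\nabla w|^2+\tfrac32|\nabla h|^2+O\big(|\nabla(w,h)|^3\big).
$$

This integrand is smooth and uniformly convex near $0$. By stationarity, $(w,h)$ solves a strongly elliptic system in divergence form, with the Dirichlet condition for $h$ and the natural boundary condition for $w$. The right-hand side depends smoothly on $\nabla(w,h)$ and on $g\circ\Phi_a$.

Schauder estimates for difference quotients in $z$, together with the equation for the second derivative in $s$, give uniform $C^{2,\alpha}$ bounds. Iteration gives uniform bounds of every order, and hence smooth convergence.

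## B The equilateral case

We complete the proof of Proposition 4.1 when $E^*$ is the flat triple junction. The limit data then satisfy $\nabla(g_j-g_i)=\beta n^*_{ij}$, with $\beta\ge\kappa$. We work with $E^n$ in a fixed large ball and omit the index $n$. The letter $a$ ranges over $\{21,13,32\}$.

**First-order matching.** Let $\Gamma$ be the triple set and $\mu_a$ the inner conormals. On $\Gamma$, write
$$
\partial_{\mu_a}n_a=\kappa_a\mu_a+\sigma_a ,
$$
with $\sigma_a$ tangent to $\Gamma$; if $d=2$, $\sigma_a=0$. If $e$ is the unit tangent of $\Gamma$, symmetry of the shape operator gives $\sigma_a\cdot e=\mu_a\cdot\partial_en_a$. The three frames $(\mu_a,n_a)$ differ by fixed rotations of the normal plane, so $\sigma_a=\sigma$ does not depend on $a$.

Summing (4) over the three sheets and using $\sum_an_a=0$ on $\Gamma$ gives $\sum_a\kappa_a=0$. Hence $b=\frac23\sum_a\kappa_a\mu_a$ satisfies $b\cdot\mu_a=\kappa_a$.

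In normal coordinates $x=\gamma+x^\perp$, with $\gamma\in\Gamma$, define
$$
\eta_a^0(x)=n_a+(b\cdot x^\perp)\mu_a+(\mu_a\cdot x^\perp)\sigma ,
$$
where the coefficients are evaluated at $\gamma$. These three fields sum to zero, and $|\eta^0_a|^2=1+O(|x^\perp|^2)$. On the sheet $\Sigma_a$, the difference $n_a-\eta_a^0$ vanishes on $\Gamma$ together with its first derivatives.

**Matching the sheets.** Let $\pi_a$ be the nearest point projection onto a smooth extension of $\Sigma_a$, chosen to converge to the limiting plane. Let $\eta_a^1$ be the field $\eta_a^0+(n_a-\eta_a^0)\circ\pi_a$ divided by its length. Then $W_a=\eta_a^1-\eta_a^0$ vanishes on $\Gamma$ together with its gradient, and tends to zero in $C^2$ as $n\to\infty$.

Let $\varphi_a$ be a smooth function of the angle between $x^\perp$ and $\mu_a$, equal to $1$ below $\pi/6$ and to $0$ above $\pi/3$. Its $m$-th derivatives are $O(|x^\perp|^{-m})$, so $\varphi_aW_a\to0$ in $C^{1,1}$. Put
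$$
\eta_a=\eta_a^0+\tfrac32\varphi_aW_a-\tfrac12\sum_{a'}\varphi_{a'}W_{a'} .
$$
These fields sum to zero, so they are the differences of three fields $\xi_i$, which we normalize by $\sum_i\xi_i=0$. The $\xi_i$ converge in $C^{1,1}$ to constants $\xi_i^*$ with $\xi_i^*\cdot n^*_{ij}=1/2$.

Near the open sheet $\Sigma_a$, the field $\eta_a=\eta_a^1$ has unit length and extends $n_a$. By Taylor's formula, for some positive numbers $\delta_n\to0$,
$$
|\eta_{ij}|^2\le1+\delta_n\operatorname{dist}(\cdot,\Sigma_{ij})^2 .
$$

Moreover, $G_j-G_i$ vanishes on $\Sigma_{ij}$, and its gradient tends uniformly to $\beta n_{ij}^*$. The phase $E_i$ is $C^1$-close to a wedge of $120^\circ$. So if $x\in E_i$ and $\hat x$ is a nearest point of $\Sigma_{ij}$, then $n^*_{ij}\cdot(x-\hat x)\ge|x-\hat x|/2$. For large $n$ it follows that
$$
G_j-G_i\ge\tfrac\beta3\operatorname{dist}(\cdot,\Sigma_{ij})\qquad\text{in }E_i .
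$$

**Restoring the constraint.** Let $\ell_i=\operatorname{dist}(\cdot,E_i)$, so that $\ell_i+\ell_j$ is comparable to $\operatorname{dist}(\cdot,\Sigma_{ij})$. Replace $\xi_i$ by $\xi_i-\sqrt{\delta_n}\,\ell_i^2\,\xi_i^*$.

This leaves $\eta_{ij}$ unchanged on $\Sigma_{ij}$. It lowers $|\eta_{ij}|^2$ by $(1+o(1))\sqrt{\delta_n}\,(\ell_i^2+\ell_j^2)$, and it changes $G_j-G_i$ by $O(\sqrt{\delta_n})\operatorname{dist}(\cdot,\Sigma_{ij})$. For large $n$, the new fields therefore form a $\kappa/4$-calibration in $B_R$. □

## References

[1] K. A. Brakke. Soap films and covering spaces. *J. Geom. Anal.*, 5:445–514, 1995.

[2] M. Carioni and A. Pluda. On different notions of calibrations for minimal partitions and minimal networks in $\mathbb R^2$. arXiv:1805.11397.

[3] A. Chambolle, D. Cremers, and T. Pock. A convex approach to minimal partitions. *SIAM J. Imaging Sci.*, 5, 2012. Statements are numbered as in the preprint of October 2011.

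[4] T. F. Chan, S. Esedoḡlu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 66:1632–1648, 2006.

[5] M. Cicalese, G. P. Leonardi, and F. Maggi. Improved convergence theorems for bubble clusters. I. The planar case. *Indiana Univ. Math. J.*, 65, 2016.

[6] G. David. $C^{1+\alpha}$-regularity for two-dimensional almost-minimal sets in $\mathbb R^n$. *J. Geom. Anal.*, 20, 2010.

[7] J. Fischer, S. Hensel, T. Laux, and T. M. Simon. The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. arXiv:2003.05478.

[8] J. Fischer, S. Hensel, T. Laux, and T. M. Simon. Local minimizers of the interface length functional based on a concept of local paired calibrations. arXiv:2212.11840.

[9] S. Hensel and T. Laux. Weak-strong uniqueness for the mean curvature flow of double bubbles. *Interfaces Free Bound.*, 25, 2023.

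[10] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336, 2003.

[11] D. Kinderlehrer, L. Nirenberg, and J. Spruck. Regularity in elliptic free boundary problems. I. *J. Analyse Math.*, 34, 1978.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49, 2002.

[13] H. Lang, D. Sontag, and A. Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. In *AISTATS*, 2018.

[14] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific J. Math.*, 166:55–83, 1994.

[15] G. Lawlor and F. Morgan. Curvy slicing proves that triple junctions locally minimize area. *J. Differential Geom.*, 44, 1996.

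[16] J. Lellmann, J. Kappes, J. Yuan, F. Becker, and C. Schnörr. Convex multi-class image labeling by simplex-constrained total variation. In *Scale Space and Variational Methods in Computer Vision*, pages 150–162, 2009.

[17] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974.

[18] G. P. Leonardi and F. Maggi. Improved convergence theorems for bubble clusters. II. The three-dimensional case. arXiv:1505.06709.

[19] A. Pluda and M. Pozzetta. Minimizing properties of networks via global and local calibrations. arXiv:2206.11034.

[20] T. Pock, T. Schoenemann, G. Graber, H. Bischof, and D. Cremers. A convex formulation of continuous multi-label problems. In *European Conference on Computer Vision*, 2008.

[21] O. Savin and E. Valdinoci. Some monotonicity results for minimizers in the calculus of variations. *J. Funct. Anal.*, 264, 2013.

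[22] J. E. Taylor. The structure of singularities in soap-bubble-like and soap-film-like minimal surfaces. *Ann. of Math.*, 103:489–539, 1976.

[23] C. Zach, D. Gallup, J.-M. Frahm, and M. Niethammer. Fast global labeling for real-time stereo using multiple plane sweeps. In *Vision, Modeling, and Visualization*, pages 243–252, 2008.
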